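# The Surprising Cost of Graph Convolutions with Random Node Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) become universal when their initial node features are random, and such *random node initialization (RNI)* is regarded as a cheap substitute for higher-order models. The universality proofs let a node treat its own state separately from those of its neighbors. Two standard architectures, GCN and GIN-0, instead add a self-loop and treat it like any other edge. We show that this makes RNI exponentially more expensive, *even on graphs for which both models remain universal*. The task is to detect a 4-clique in a graph with $n$ nodes and maximum degree 13. Unconditionally, both models need $\Omega(n)$ bits of memory per node. They have polynomial-size solutions if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. Under the non-uniform exponential time hypothesis they need exponential size, which also suffices. With any other positive rational weight on the self-loop, $O(\log n)$ bits suffice, and so does polynomial size.

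## 1 Introduction

Graph neural networks learn functions on graphs by repeatedly exchanging information along edges. Among the most widely used are graph convolutional networks (GCNs) [Kipf and Welling, 2017] and graph isomorphism networks (GINs) [Xu et al., 2019]. Like all message passing neural networks (MPNNs), they are bounded by the Weisfeiler-Leman heuristic (1-WL) [Morris et al., 2019; Xu et al., 2019], and so cannot detect even small cliques.

Random node initialization removes this bound. Sato et al. [2021] showed that it lets MPNNs detect any fixed substructure in graphs of bounded degree. Abboud et al. [2021] proved that MPNNs with RNI approximate every invariant function on graphs of bounded order. They stressed the low memory requirements of these models, and asked whether polynomial functions admit efficient constructions. For general MPNNs, later work has answered this positively [Grohe, 2024; Rosenbluth and Grohe, 2025].

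There is, however, a gap between the theorem of Abboud et al. and the model after which their experiments are named, GCN-RNI. The theorem concerns networks whose update takes the node's own state as a separate argument. The layer of Kipf and Welling has no such argument, and neither does GIN-0, the variant of GIN with $\epsilon=0$.

In this paper, we determine what RNI achieves for these architectures, and at what cost. They are universal on *determined* graphs, which are the graphs that can be reconstructed from their closed neighborhoods. Our main results show that efficiency fails there, already for a local first-order property:

- Detecting a 4-clique in determined graphs of maximum degree 13 requires $\Omega(n)$ bits of memory per node. This is unconditional, and tight up to a logarithmic factor.
- Polynomial-size networks for this task exist if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. Triangles, in contrast, can be detected in polynomial size.
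- Size $2^{O(n)}$ suffices for every polynomial-time property of determined graphs. Under the non-uniform exponential time hypothesis (ETH), this is optimal for 4-cliques.
- Both lower bounds disappear when the self-loop gets any other positive rational weight.

All proofs are in the appendix.

## 2 Graph Neural Networks

Graphs are finite, simple and undirected. We write $\mathcal G_n$ for the graphs with at most $n$ vertices, and $A$ for the adjacency matrix. Graph properties are always invariant under isomorphism.

### 2.1 Message Passing Neural Networks

An MPNN maintains a state $h_v^t$ at each node $v$. It computes $h_v^{t+1}$ from $h_v^t$, the multiset of neighboring states, and a *global readout* $g^t$. Here, $g^t$ may contain the coordinatewise sum, mean and maximum of all states. The output is $\rho(g^0,\dots,g^L)$, for some function $\rho$.

With RNI, the states $h_v^0$ are i.i.d., so the output $\mathcal N(G)$ is a random variable. Following Abboud et al., $\mathcal N$ *$(\epsilon,\delta)$-approximates* $f$ on a class $\mathcal C$ if $\Pr(|\mathcal N(G)-f(G)|\le\epsilon)\ge1-\delta$ for all $G\in\mathcal C$. It *decides* a property on $\mathcal C$ if it $(\frac13,\frac13)$-approximates its indicator function.

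### 2.2 Convolutional Networks

Fix a rational *self-weight* $\lambda>0$, and one of the propagation matrices
$$S=A+\lambda I\qquad\text{or}\qquad S=D^{-1/2}(A+\lambda I)D^{-1/2},$$
where $D$ is the diagonal matrix of row sums of $A+\lambda I$. Our results hold for both choices. A *$\lambda$-network* is an MPNN with RNI whose updates have the form
$$h_v^{t+1}=\phi_t\Big(\{\!\{(S[v,u],h_u^t): S[v,u]\neq0\}\!\},\ g^t\Big).\tag{1}$$
The measurable functions $\phi_t$ and $\rho$, the depth and the initial distribution are arbitrary. GCN uses the normalized matrix with $\lambda=1$, and GIN uses the unnormalized matrix with $\lambda=1+\epsilon$. Hence, GCN and GIN-0 with RNI are 1-networks. We use two cost measures.

**Memory.** If all states are vectors of fixed-point numbers, the *memory* is the total number of bits in $h_v^0,\dots,h_v^L$. For layers of equal shape, this is depth times width times precision. The functions $\phi_t$ and $\rho$ remain unrestricted.

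**Size.** In a *ReLU $\lambda$-network*, $h_v^{t+1}$ is computed from $\sum_uS[v,u]h_u^t$ and $g^t$ by a feedforward ReLU network, and $\rho$ is such a network too. The initial coordinates are drawn independently from a fixed uniform or normal distribution. The *size* is at most $s$ if there are at most $s$ neurons and connections in total, and all weights and biases are reals of absolute value at most $2^s$.

## 3 Convolutions with Random Node Initialization

### 3.1 Universality and Efficiency

Call two square matrices *equivalent*, written $M\sim M'$, if there are bijections $\alpha,\beta$ with $M'[\alpha v,\beta u]=M[v,u]$ for all $v,u$. Thus, rows and columns may be permuted independently. Let $B(G)=A+I$. We call $G$ *determined* if $B(H)\sim B(G)$ implies $H\cong G$ for every graph $H$.

Not every graph is determined. With $J$ the $3\times3$ all-ones matrix, the triangular prism and $K_{3,3}$ have the equivalent matrices
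$$\begin{pmatrix}J&I\\I&J\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}I&J\\J&I\end{pmatrix}.$$
Such pairs are the only obstacle to universality.

**Proposition 1 (Universality).** *Let $\mathcal C\subseteq\mathcal G_n$ and $f:\mathcal C\to\mathbb R$. Then $f$ can be $(\epsilon,\delta)$-approximated by 1-networks for all $\epsilon,\delta>0$ if and only if $f(G)=f(H)$ whenever $B(G)\sim B(H)$. In that case, ReLU networks with two convolutions and one random dimension suffice. In particular, 1-networks are universal on determined graphs.*

Let $\mathcal D_n$ consist of the determined graphs in $\mathcal G_n$ of maximum degree at most 13. We say that a network *detects 4-cliques* if it decides on $\mathcal D_n$ whether the input contains $K_4$. By Proposition 1, such 1-networks exist for every $n$. Our main results concern their cost.

**Theorem 2 (Memory).** *Every 1-network that detects 4-cliques has memory $\Omega(n)$, and memory $O(n\log n)$ suffices. For $\lambda\ne1$, memory $O(\log n)$ suffices.*

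**Theorem 3 (Size).** *The following statements hold for families of ReLU networks, one for each $n$.*

*(a) Polynomial-size 1-networks detect 4-cliques if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. In that case, they decide every polynomial-time property on determined graphs.*

*(b) Every polynomial-time property is decided on determined graphs by 1-networks of size $2^{O(n)}$. Under non-uniform ETH, there is a $c>0$ such that 1-networks of size $O(2^{cn})$ cannot detect 4-cliques.*

*(c) Polynomial-size 1-networks decide on determined graphs whether there is a triangle. For $\lambda\neq1$, polynomial-size $\lambda$-networks decide every polynomial-time property on all graphs.*

The size lower bounds are conditional. By (a), an unconditional superpolynomial bound would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

### 3.2 Result Overview

The update (1) makes sense for every symmetric matrix, whether or not it comes from a graph, and equivalent symmetric matrices give the same output distribution. So a 1-network can be evaluated on a graph by someone who does not know that graph. Any symmetric matrix equivalent to $B(G)$ will do.

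From a constraint system $\Phi$, we write down a symmetric matrix $M$ with some zeros on its diagonal. Permuting its columns into a matrix of the form $B(G)$ amounts to solving $\Phi$. If the solution is unique, then $G$ is determined, and it contains $K_4$ exactly when a chosen variable is true. Running a clique detector on $M$ therefore reveals the solution.

For Theorem 3, $\Phi$ encodes a uniquely satisfiable formula. For Theorem 2, it says that a short string belongs to two sets held by different parties. The matrix then has a cut of logarithmic size, across which the network must solve a hard communication problem.

These results limit how far the theorem of Abboud et al. extends, but do not contradict it or their experiments. An implementation that gives a node's own state a separate weight matrix is not a 1-network.

## 4 Graphs for the Lower Bounds

We encode True as $0\in\mathbb F_2$ and False as $1$. A *system* $\Phi$ has variables $1,\dots,k$ and a set of *constraints*, each a set $C$ of three variables. A vector $x\in\mathbb F_2^k$ is a *solution* if exactly one variable of each constraint is true. Let $U_C\subseteq\mathbb F_2^C$ be the space of the four even-weight vectors. Then $x$ satisfies $C$ if and only if $x|_C\in U_C\setminus\{0\}$.

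Fix a variable $\ell$. The index set of the matrix $M=M(\Phi,\ell)$ contains the following *cells*:

- $V_i=\{v_{i,b}:b\in\mathbb F_2\}$ for each variable $i$;
- $W_C=\{w_{C,y}:y\in U_C\}$ for each constraint $C$;
- $O=\{o_{p,b}:p\in\{1,2,3\},\ b\in\mathbb F_2\}$.

List the cells in any order as $Q_1,\dots,Q_J$. Add *spine* vertices $z_1,\dots,z_J$, one *leaf* for each $z_j$, and a second leaf for $z_1$. The matrix $M$ is symmetric, has entry 1 in the following cases, and has entry 0 otherwise.

| Pair | Condition |
|---|---|
| $v_{i,b},\ v_{i,b'}$ | always |
| $w_{C,y},\ w_{C,y'}$ | $y\ne y'$ |
| $w_{C,y},\ v_{i,b}$ | $i\in C$ and $y_i=b$ |
| $o_{p,b},\ o_{p',b'}$ | $p=p'$ or $b=b'$ |
| $o_{p,b},\ v_{\ell,b'}$ | $b=b'$ |
| $z_j,\ u$ | $u\in Q_j\cup\{z_{j-1},z_j,z_{j+1}\}$, or $u$ is a leaf of $z_j$ |
| a leaf and itself | always |

A solution $x$ defines a permutation $\pi_x$, which fixes the spine and the leaves and maps
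$$v_{i,b}\mapsto v_{i,b+x_i},\qquad w_{C,y}\mapsto w_{C,y+x|_C},\qquad o_{p,b}\mapsto o_{p,b+x_\ell}.$$
We show in Appendix A.3 that $B(G_x)[u,v]=M[u,\pi_xv]$ defines a graph $G_x$. The cell $O$ induces a prism in $G_x$ if $\ell$ is true, and $K_{3,3}$ otherwise. The spine rules out unintended rearrangements of $M$.

## 5 Related Work

RNI was studied by Sato et al. [2021] and Abboud et al. [2021]. The substructure theorem of Sato et al. concerns GINs whose $\epsilon$ may be chosen freely, and their experiments also include GCNs. Grohe [2024] showed that polynomial-weight, bounded-depth MPNNs with RNI and global readouts capture $\mathrm{TC}^0$. Rosenbluth and Grohe [2025] simulate polynomial-time algorithms on connected graphs by recurrent GNNs with RNI, and Gonon et al. [2026] prove approximation rates. Our upper bounds for $\lambda\ne1$ are in the spirit of these results, and serve as a contrast.

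Loukas [2020] transferred communication lower bounds to GNNs, and we use the same kind of simulation across a cut. Nerem et al. [2026] bound the power of uniformly Lipschitz random-feature MPNNs across graph sizes. These bounds apply to MPNNs with a separate self term. Our task is easy for such MPNNs, and our networks may depend arbitrarily on $n$. Geerts et al. [2021] showed that deterministic GCN layers can fall behind 1-WL on labeled graphs, and that a modified self-weight repairs this. That result concerns which nodes can be distinguished, whereas ours concern cost when all inputs can be distinguished.

Realizing a set system as the closed neighborhoods of a graph is the *star system problem*, which Lalonde [1981] proved NP-complete. See also Aigner and Triesch [1994] and Fomin et al. [2011]. Graphs with the same neighborhoods are classical. Hammack and Mullican [2017] describe them through permutations and bipartite double covers, and our prism example is the complement of their hexagon example. Our matrix combines the parity gadget of Cai et al. [1992] with the idea, due to Lubiw [1981], that forbidding fixed points makes automorphism problems hard. Hardness of realizability alone does not give our theorems, since we need a unique realization of bounded degree, a local property that reveals the witness, and a small cut.

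## 6 Summary and Outlook

GCN and GIN-0 with RNI are universal on determined graphs, yet detecting a 4-clique there costs them linear memory per node and, under non-uniform ETH, exponential size. Changing the weight of the self-loop removes both costs. It remains open whether the optimal memory is of order $n$ or $n\log n$, and whether the size lower bound holds for planar graphs.

## A Appendix

### A.1 Tools from Complexity Theory

Circuits have binary AND gates and NOT gates. ReLU networks simulate them exactly on Boolean inputs, with linear overhead. *Non-uniform ETH* states that, for some $c_0>0$, 3-SAT on $k$ variables has no circuits of size $O(2^{c_0k})$. We use the following results.

**(T1)** Two parties holding $X,Y\subseteq\{1,\dots,N\}$ with $|X\cap Y|\le1$ need $\Omega(N)$ bits of communication to decide whether the sets intersect, even with public randomness and error $1/3$ [Kalyanasundaram and Schnitger, 1992; Razborov, 1992].

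**(T2)** Every Boolean function of $k$ variables has a circuit of size $O(2^k/k)$ [Lupanov, 1958].

**(T3)** A randomized polynomial-time algorithm maps a CNF $\psi$ on $k$ variables to a circuit that accepts only satisfying assignments of $\psi$. If $\psi$ is satisfiable, the circuit accepts exactly one with probability $\Omega(1/k)$ [Valiant and Vazirani, 1986].

**(T4)** For each $\varepsilon>0$, a 3-CNF on $k$ variables can be rewritten in time $2^{\varepsilon k}\mathrm{poly}(k)$ as a disjunction of at most $2^{\varepsilon k}$ 3-CNFs on the same variables, each with $O_\varepsilon(k)$ clauses [Impagliazzo et al., 2001].

**(T5)** A bounded-error randomized circuit can be made deterministic by increasing its size by a factor polynomial in the input length [Adleman, 1978].

**(T6)** Generators of the automorphism group of an edge-colored graph on $n$ vertices can be found in time $2^{O(n)}$ [Mathon, 1979; Babai and Luks, 1983]. From generators of a permutation group, generators of a Sylow 2-subgroup can be found in polynomial time [Kantor, 1985].

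**(T7)** It can be decided in polynomial time whether $n$ given subsets of an $n$-element set are, as a multiset, the closed neighborhoods of a triangle-free graph on that set [Fomin et al., 2011].

### A.2 Proof of Proposition 1

**Lemma 4.** *If $S\sim S'$ are symmetric, then every network of the form (1) has the same output distribution on $S$ and on $S'$.*

*Proof.* Let $S'[\alpha v,\beta u]=S[v,u]$. By symmetry, also $S'[\beta v,\alpha u]=S[v,u]$. Couple the initial states so that $h'^{\,0}_{\beta u}=h^0_u$. By induction on $t$, using the two identities in turn, we have $h'^{\,t}_{\beta u}=h^t_u$ for even $t$, and $h'^{\,t}_{\alpha u}=h^t_u$ for odd $t$. Hence all readouts agree. ∎

Equivalence preserves row and column sums, so equivalent symmetric matrices have equivalent normalizations. Conversely, suppose we are given any matrix equivalent to the normalized matrix of a graph. The number of nonzero entries in a row or column is the corresponding degree plus one. We can therefore undo the normalization in polynomial time, and obtain a matrix equivalent to $A+\lambda I$. In particular, for $\lambda=1$, we have $S(G)\sim S(H)$ if and only if $B(G)\sim B(H)$.

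**Lemma 5.** *For every $\lambda$, there is a ReLU $\lambda$-network of size $\mathrm{poly}(n,1/\delta)$, with two convolutions and one random dimension, that has the following property. On each $G\in\mathcal G_n$, with probability at least $1-\delta$, it outputs a Boolean encoding of a matrix equivalent to $S(G)$.*

*Proof.* Let $E$ consist of 0 and all possible entries of $S$ on $\mathcal G_n$. Its elements are at most $\Lambda=\max(1,\lambda)$, and are square roots of rationals with numerator and denominator $O(n^2)$. So $|E|\le\mathrm{poly}(n)$, and distinct elements differ by at least some $\gamma=1/\mathrm{poly}(n)\le1$.

*Separating the rows.* Let $r$ be the vector of random features, whose coordinates have density at most $d$. Put $y=Sr$ and $t=S^2r$. Let $x$ be either $e_u$, or $e_u-e_v$ for two unequal rows $u,v$ of $S$. Then $\|Sx\|_\infty\ge\gamma$, and
$$\gamma^2\le\|Sx\|_2^2=\langle x,S^2x\rangle\le2\|S^2x\|_\infty .$$
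A linear form $\langle a,r\rangle$ has density at most $d/\|a\|_\infty$. Hence $\langle x,y\rangle$ and $\langle x,t\rangle$ have density at most $\kappa=2d/\gamma^2$. Set
$$R=\frac{6n^3\Lambda^2\,\mathbb E|r_1|}{\delta},\quad \Delta=\frac{\delta}{6n^2\kappa},\quad K=\lceil R/\Delta\rceil,\quad \eta=\frac{\delta}{12n(2K+1)\kappa}.$$
Call the numbers $j\Delta$ with $|j|\le K$ *thresholds*. By Markov's inequality and union bounds, each of the following fails with probability at most $\delta/3$:

1. All $|y_u|$ and $|t_u|$ are less than $R$.
2. For all unequal rows $u,v$, both $|y_u-y_v|$ and $|t_u-t_v|$ exceed $\Delta$.
3. No $y_u$ or $t_u$ is within $\eta$ of a threshold.

Assume all three, and let $I_j=((j-1)\Delta,j\Delta]$. Then $y_u$ and $y_v$ lie in the same interval exactly when rows $u,v$ are equal, and likewise for $t$. Since $S$ is symmetric, it has a constant value $s_{ij}$ on each nonempty block $\{v:t_v\in I_i\}\times\{u:y_u\in I_j\}$. Let this block have $q_i$ rows and $p_j$ columns. The numbers $q_i,p_j,s_{ij}$ specify $S$ up to equivalence.

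*Computing the blocks.* If $|a-\theta|>\eta$ and $|\zeta|\le1$, then
$$\mathrm{ReLU}(a-\theta+\eta\zeta)-\mathrm{ReLU}(a-\theta)=\eta\zeta\cdot[a>\theta].\tag{2}$$
The first layer computes $\mathrm{ReLU}(\pm y_u)$, and both terms of (2) for $a=y_u$, $\zeta=1$ and every threshold $\theta$. Thus, $y_u$ and all indicators $[y_u\in I_j]$ are linear functions of $h^1_u$. The sum readout gives the $p_j$.

The second convolution provides $t_v$ and $\xi_{vj}=\sum_uS[v,u]\,[y_u\in I_j]$. The second layer computes the terms of (2) for $a=t_v$, every threshold, and each of $\zeta=1$ and $\zeta=\xi_{vj}/(n\Lambda)$. Linear combinations of its sum readout give $q_i$ and
$$T_{ij}=\sum_{v:\,t_v\in I_i}\xi_{vj}=q_ip_js_{ij}.$$
Finally, for $1\le p,q\le n$ and $e\in E$, the value
$$\mathrm{ReLU}\big(1-|q_i-q|-|p_j-p|-|T_{ij}-qpe|/\gamma\big)$$
is 1 if $(q_i,p_j,s_{ij})=(q,p,e)$, and 0 otherwise. A polynomial-size circuit assembles the matrix from these bits. ∎

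*Proof of Proposition 1.* Suppose that $B(G)\sim B(H)$ and $f(G)\ne f(H)$. Then Lemma 4 excludes an approximation with $\epsilon<|f(G)-f(H)|/2$ and $\delta<1/2$. If there is no such pair, the string computed in Lemma 5 determines $f(G)$. A ReLU network can compute any real function on finitely many Boolean strings exactly. ∎

### A.3 Details of the Graph Construction

A circuit may have several outputs, and it *accepts* an input if all of them are true.

**Lemma 6.** *A circuit with $k$ inputs and $s$ gates can be converted in polynomial time into a system with $O(k+s)$ variables and constraints, in which each variable occurs at most four times. The inputs are among the variables, and restriction to them is a bijection from solutions to accepted inputs.*

*Proof.* Insert double negations so that every input and gate is used at most twice, counting an output as a use. This increases the size by a constant factor. Introduce a variable for each input and gate, and use the following gadgets, always with fresh auxiliary variables.

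- *Constants.* The constraints $\{t,a,b\},\{t,b,c\},\{t,a,c\}$ force $t$ to be true and $a,b,c$ to be false. Indeed, if $t$ were false, then $a,b,c$ would be pairwise different.
- *Negation.* For a false constant $a$, the constraint $\{u,\bar u,a\}$ forces $\bar u=\neg u$.
- *Conjunction.* Create negations $\bar u,\bar v$, and add $\{g,p,\bar u\},\{g,q,\bar v\},\{p,q,r\}$. If $u$ or $v$ is false, then $g$ is false. If both are true, then $g$ is true, since otherwise $p$ and $q$ would both be true. In each case, $p,q,r$ have exactly one valid setting.
- *Output.* For false constants $a,b$, the constraint $\{u,a,b\}$ forces $u$ to be true.

An input or gate variable occurs at most twice in its own definition, and once per use. An auxiliary variable occurs at most three times. ∎

**Lemma 7.** *Let $\Phi$ have $k$ variables, each occurring at most four times, and $c$ constraints. Let $x$ be a solution, and let $M=M(\Phi,\ell)$.*

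*(i) $G_x$ is a graph with $4k+6c+9$ vertices and maximum degree at most 13, and $B(G_x)\sim M$.*

*(ii) $G_x$ contains $K_4$ if and only if $\ell$ is true in $x$.*

*(iii) If $x$ is the only solution, then $G_x$ is determined.*

*Proof.* (i) The map $\pi=\pi_x$ is an involution, and the table shows that $M[\pi u,\pi v]=M[u,v]$. So $M[u,\pi v]=M[\pi u,v]=M[v,\pi u]$, and the matrix defining $G_x$ is symmetric. Its diagonal entries $M[u,\pi u]$ are all 1. On $W_C$ this uses $x|_C\neq0$, and elsewhere it is immediate. The vertex count follows from $J=k+c+1$.

A variable vertex has one neighbor in its cell, one on the spine, two per constraint and at most three in $O$, so at most 13 in total. All other degrees are at most 9.

(ii) Each $V_i$ induces an edge, and each $W_C$ induces a 4-cycle. If $x_\ell=0$, then $O$ induces a prism, and either of its triangles forms a $K_4$ with the spine vertex of $O$.

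If $x_\ell=1$, then $O$ induces $K_{3,3}$, so every cell is triangle-free. A leaf lies in no triangle. A triangle through $z_j$ has its other vertices in $Q_j$, so no $K_4$ meets the spine. A clique within the cells meets at most one variable cell and at most one other cell, in at most two vertices each. But the two vertices of $V_i$ have no common neighbor in any cell. So there is no $K_4$.

(iii) Let $B(H)\sim M$. After renaming the vertices of $H$, we have $B(H)[u,v]=M[u,\sigma v]$ for a permutation $\sigma$. Therefore, for all $u,v$,
$$M[u,\sigma v]=M[v,\sigma u]\qquad\text{and}\qquad M[u,\sigma u]=1.\tag{3}$$

*The cells are preserved.* Call a set $X$ *stable* if $\sigma(X)=X$, and let $d_X(u)=\sum_{v\in X}M[u,v]$. If $X$ is stable, then
$$d_X(u)=\sum_{v\in X}M[u,\sigma v]=\sum_{v\in X}M[v,\sigma u]=d_X(\sigma u).$$
So the level sets of $d_X$ are stable, as are Boolean combinations of stable sets. Starting from the whole vertex set, we find in turn that the following sets are stable:

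- the set $L$ of leaves, which are the vertices of row sum 2;
- the spine, which consists of the non-leaves with $d_L\ge1$;
- $\{z_1\}$, which is defined by $d_L=2$;
- each $\{z_{j+1}\}$, as the only spine vertex outside $\{z_1,\dots,z_j\}$ with $d_{\{z_j\}}=1$;
- each $Q_j$, which consists of the vertices off the spine and outside $L$ with $d_{\{z_j\}}=1$.

The second part of (3) now shows that $\sigma$ fixes every leaf.

*The permutation encodes a solution.* On $V_i$, we have $\sigma v_{i,b}=v_{i,b+x'_i}$ for some $x'_i\in\mathbb F_2$. Let $\sigma w_{C,y}=w_{C,y'}$. For $i\in C$, applying (3) to $w_{C,y}$ and $v_{i,b}$ gives $[y_i=b+x_i']=[y'_i=b]$. Thus $y'=y+x'|_C$, and so $x'|_C\in U_C$. The second part of (3) gives $y'\ne y$. Hence $x'$ is a solution, and $x'=x$.

It follows that $\sigma=\pi_x$ outside $O$. By symmetry, $H$ and $G_x$ agree on all pairs that are not contained in $O$.

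*The cell $O$.* Applying (3) to $o_{p,b}$ and $v_{\ell,b'}$ shows that $\sigma o_{p,b}=o_{\nu_b(p),\,b+x_\ell}$, for permutations $\nu_0,\nu_1$ of $\{1,2,3\}$. If $x_\ell=1$, the second part of (3) forces $\nu_b(p)=p$, so $H=G_x$.

If $x_\ell=0$, then $H[O]$ consists of the two triangles $\{o_{1,b},o_{2,b},o_{3,b}\}$ and some perfect matching between them. Vertices in the same triangle have the same neighbors outside $O$. Renaming the vertices within one triangle therefore gives $H\cong G_x$. ∎

To *run a 1-network on $M$* means to use $M$ in place of $A+I$, normalizing by its row sums if required. Lemmas 4 and 7 yield the following.

**Corollary 8.** *Let the 1-network $\mathcal N$ detect 4-cliques on $\mathcal D_n$. Suppose that $\Phi$ is as in Lemma 7 and has exactly one solution, and that $M(\Phi,\ell)$ has at most $n$ rows. Run on $M(\Phi,\ell)$, with probability at least $2/3$, the network outputs at least $2/3$ if $\ell$ is true, and at most $1/3$ if $\ell$ is false.*

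### A.4 Proof of Theorem 2

**Lower bound.** Let $\mathcal N$ be a 1-network of memory $m$ that detects 4-cliques on $\mathcal D_n$.

*The instance.* Suppose that Alice holds $\hat X\subseteq\{0,1\}^k$ and Bob holds $\hat Y\subseteq\{0,1\}^k$. By (T2), each has a circuit of size $O(2^k/k)$ for membership in their set. We fix one such circuit for every set. By inserting double negations, we ensure that it uses each input at most once and each gate at most twice.

Apply Lemma 6 to the union of the two circuits. The resulting system $\Phi$ consists of a part known to Alice and a part known to Bob, which share only the $k$ input variables. Its solutions correspond to the elements of $\hat X\cap\hat Y$.

Let $\ell$ be the first input. Then $M=M(\Phi,\ell)$ has at most $a2^k/k$ rows, for an absolute constant $a$. Choose the largest $k$ with $a2^k/k\le n$. Then $2^k/k=\Theta(n)$ and $\log n=O(k)$.

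*Simulating the network.* Alice owns the cells of her part, the input cells and $O$, and Bob owns the other cells. Order the cells with Alice's first, and give each spine vertex and its leaves to the owner of the corresponding cell. Only $O(k)$ nonzero entries of $M$ join the two sides: one pair on the spine, and those between the input cells and Bob's constraints.

Using $O(k^2)$ bits, the parties exchange these entries, the row sums at their endpoints, and their numbers of vertices. Each then knows the rows of the propagation matrix at their own vertices, and samples the initial states there.

In each layer, they exchange the states of the $O(k)$ endpoints, and the coordinatewise sums and maxima over their own vertices. A sum of $p$-bit coordinates takes $p+O(\log n)=O(kp)$ bits. So they can run $\mathcal N$ on $M$ with $O(km+k^2)$ bits in total. If $|\hat X\cap\hat Y|=1$, then by Corollary 8 they guess the first bit of the common element correctly with probability at least $2/3$.

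*Solving disjointness.* Now let $X,Y\subseteq\{0,1\}^{k-1}$ with $|X\cap Y|\le1$. The parties exchange $|X|$ and $|Y|$, and are done if $|X|+|Y|>2^{k-1}$. Otherwise, they use public randomness to apply one uniformly random permutation of $\{0,1\}^{k-1}$ to both sets. Independently, they draw a uniformly random disjoint pair $X',Y'$ of the same sizes, and a uniform bit $b$. They run the simulation on
$$\hat X=(\{b\}\times X)\cup(\{1-b\}\times X'),\qquad \hat Y=(\{b\}\times Y)\cup(\{1-b\}\times Y').$$
If $X$ and $Y$ intersect, their guess equals $b$ with probability at least $2/3$. If $X$ and $Y$ are disjoint, then the two pairs are independent and identically distributed. In that case $(\hat X,\hat Y)$ is independent of $b$, and the guess equals $b$ with probability exactly $1/2$.

A constant number of repetitions distinguishes these cases. By (T1), $km+k^2=\Omega(2^k)$, and therefore $m=\Omega(2^k/k)=\Omega(n)$.

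**Upper bounds.** Initialize each node with $\lceil\log_2(3n^2)\rceil$ random bits. With probability at least $2/3$, these identifiers are distinct. Since degrees are bounded, the multiset that a node $v$ receives in the first layer can be encoded by an integer $a_v$ of $O(\log n)$ bits.

For $\lambda=1$, choose a prime $p\le\mathrm{poly}(n)$ that exceeds $n$ and every possible $a_v$. Let $v$ store $(a_v^j\bmod p)_{0\le j\le n}$, which takes $O(n\log n)$ bits. By Newton's identities, the sum readout determines the multiset of all $a_v$. This determines $B(G)$ up to equivalence, and thus $G$ up to isomorphism.

For $\lambda\neq1$, the rows of $S$ are pairwise different. Indeed, two equal rows would belong to adjacent vertices $u,v$ of equal degree, and $S[u,u]=S[v,u]$ would give $\lambda=1$. So the $a_v$ are distinct names, and each name reveals the degree of its node.

From the second layer on, a node therefore knows its own degree and that of each sender. It can undo any normalization, and recognize its own state by the weight $\lambda$. In the second layer, it stores its own name and the names of its neighbors. In the third, it sees all edges among its neighbors, and tests whether it lies in a $K_4$. A maximum readout gives the answer, with memory $O(\log n)$. ∎

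### A.5 Proof of Theorem 3

**Lemma 9.** *Suppose that ReLU 1-networks of size $s(n)$ detect 4-cliques. Then, for every $N$, there is a randomized circuit of size $\mathrm{poly}(n,s(n))$, where $n=O(N)$, with the following property. Given a circuit with at most $N$ inputs and gates that accepts exactly one input, it finds that input with probability at least $1/2$.*

*Proof.* Build $\Phi$ by Lemma 6, and build $M(\Phi,\ell)$ for each input variable $\ell$. This takes polynomial time and does not require the solution. Choose $n=O(N)$ at least as large as the order of these matrices, and write $s=s(n)$.

We simulate the network on each matrix in fixed-point arithmetic. With probability at least $0.99$, all random features are bounded by $\mathrm{poly}(n,s)$. The computation consists of $\mathrm{poly}(n,s)$ operations, each a ReLU, a maximum, or an affine map with coefficients of magnitude at most $2^s$. So all intermediate values are bounded by $2^{\mathrm{poly}(n,s)}$. For the same reason, an error in a feature, weight, matrix entry or intermediate value is amplified by at most $2^{\mathrm{poly}(n,s)}$.

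Thus, with rounded weights built into the circuit, $\mathrm{poly}(n,s)$ bits of precision give the output to within $1/10$. By Corollary 8, comparing it with $1/2$ gives the value of $\ell$ with probability at least $0.65$. Take the majority of $O(\log N)$ runs for each $\ell$. ∎

**Lower bound in (a).** Given a CNF $\psi$, apply (T3) and Lemma 9, and accept if the resulting assignment satisfies $\psi$. Repeat this $O(k)$ times. If $s(n)$ is polynomial, this gives randomized polynomial-size circuits for SAT. By (T5), $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**Lower bound in (b).** We need an isolation step with linear overhead. As in Calabro et al. [2008], we obtain it by accepting an exponentially small success probability.

Let $\varepsilon=c_0/4$. By (T4), it suffices to handle $2^{\varepsilon k}$ formulas $\psi$, each with $O(k)$ clauses. Split the variables into $\lceil k/b\rceil$ blocks of size at most $b$, for a constant $b$. For each block, choose $j\in\{0,\dots,b\}$ uniformly, and *permit* each assignment to the block independently with probability $2^{-j}$. A circuit of size $O(k)$ tests whether an assignment satisfies $\psi$ and is permitted on all blocks.

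Let $\psi$ be satisfiable, and expose the blocks in order. Suppose that exactly one permitted assignment to the exposed blocks extends to a satisfying assignment, as holds initially. Let $q\geq1$ be the number of its continuations to the next block that still extend to a satisfying assignment. With probability $1/(b+1)$, we have $j=\lceil\log_2q\rceil$. In that case, exactly one of these continuations is permitted with probability
$$q2^{-j}(1-2^{-j})^{q-1}\ge1/8.$$
So the circuit accepts exactly one input with probability at least $(8b+8)^{-\lceil k/b\rceil}$. For a large enough constant $b$, this is $\Omega(2^{-\varepsilon k})$.

Repeat this $O(2^{\varepsilon k})$ times per formula, apply Lemma 9, and check each candidate assignment. If $s(n)=O(2^{cn})$, then (T5) gives circuits for 3-SAT of size $2^{2\varepsilon k+c'ck}\,\mathrm{poly}(k)$, where $c'$ does not depend on $c$. For $c\le\varepsilon/c'$, this contradicts non-uniform ETH.

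**Upper bounds.** Apply Lemma 5 with $\delta=1/3$, and undo any normalization. This gives a matrix $T\sim A+\lambda I$. It remains to decide the property from $T$ by a circuit of the claimed size.

*(a)* Finding a column permutation that makes $T$ symmetric with unit diagonal is an NP search problem. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, it has polynomial-size circuits. The result is $B(H)$ for some graph $H$, and $H\cong G$ because $G$ is determined. Evaluate the property on $H$.

*(b)* Let $\mathcal B$ be the bipartite graph on the rows and columns of $T$, with an edge for every entry 1. Let $\Gamma$ be the group of its automorphisms that preserve or exchange the two sides. This is the automorphism group of the edge-colored graph obtained by joining all pairs within a side in a second color.

Each side-exchanging involution $\tau\in\Gamma$ has a quotient $\mathcal B/\tau$. Its vertices are the orbits of $\tau$, and two orbits, possibly equal, are adjacent if an edge of $\mathcal B$ joins them. Its matrix is $(T[r,\tau r'])_{r,r'}$, indexed by the rows of $T$, and this matrix is symmetric and equivalent to $T$. So if its diagonal is all ones, it equals $B(H)$ for some $H\cong G$.

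Such an involution exists: pair the row and the column that come from the same vertex of $G$. Conjugate involutions have isomorphic quotients, so by Sylow's theorem every Sylow 2-subgroup of $\Gamma$ contains one. The order of that subgroup is a power of two dividing $(2n)!$, and hence is less than $4^n$. By (T6), we can construct the subgroup and search through it in time $2^{O(n)}$. Then we evaluate the property on $H$.

*(c)* For $\lambda=1$, read the rows of $T$ as subsets of its columns. Some graph has these closed neighborhoods, and every such graph is isomorphic to $G$. So (T7) decides whether $G$ is triangle-free.

For $\lambda\neq1$, the entries equal to $\lambda$ are exactly the original diagonal entries. Permuting the columns to put them back on the diagonal recovers $G$ up to isomorphism, in polynomial time. ∎

**Remark 1.** The lower bounds are not caused by weakness relative to 1-WL. Start with a constant coloring $c_0$, and let $c_{t+1}(v)$ be the multiset of $c_t$-colors in the closed neighborhood of $v$. If $c_t$ determines $c_{t-1}$, then $c_{t+1}(v)$ determines $c_t(v)$. By induction, a node can always remove its own color from the multiset, so this refinement is exactly 1-WL. With random initial colors, the induction fails at its first step.

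**Remark 2.** The coupling in Lemma 4 uses the same bijection at all layers of equal parity. Both lower bounds therefore persist under skip connections that span an even number of convolutions.
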